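# Sharp detection boundaries for regional differences in monotonic multiple regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study how to test whether $K$ regions share one bounded monotonic regression function of $m$ explanatory variables, against alternatives separated in integrated squared distance. The functions may be discontinuous, the errors are sub-Gaussian with unknown distributions, and the design densities are unknown but bounded above and below. For each fixed $m$ we determine the minimax separation up to constant factors. The result covers any number of regions, provided that the smallest sample size is at least five and that at least half of the regions have at most twice that size. For two regions with $T$ observations each and a common design, the smallest detectable squared distance has order $T^{-7/9}$ if $m=1$ and $T^{-(2m+1)/\{m(m+2)\}}$ if $m\ge2$. If the designs may differ, the first rate is unchanged and the second becomes $T^{-(4m+1)/\{m(3m+2)\}}$. These rates are polynomially faster than those for estimating the functions, and polynomially slower than those for testing against a known function. The lower bounds come from discontinuities whose locations the data cannot resolve.

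*Some key words*: Covariate shift; Discontinuity; Isotonic regression; Minimax testing; Spatial homogeneity; Two-sample problem.

## 1. INTRODUCTION

Regression data in insurance, epidemiology and environmental science are often collected region by region. A basic question is whether the effect of the explanatory variables varies across the map. If it does not, the data can be pooled; if it does, the variation is often the finding of interest.

Rohrbeck et al. (2018) model the regional regression functions as monotonic but possibly discontinuous, which accommodates threshold effects. They give each function a marked point process prior, following Saarela & Arjas (2011), and penalize the integrated squared distance between neighbours, or a weighted version of it. The strength of the penalty is learned from the data. This raises a question that their consistency theorem does not address: how large must the distance between monotonic functions be before any procedure can tell that they differ?

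Estimation of one monotonic function is well understood. Up to logarithmic factors, the squared error from $T$ observations has order $T^{-2/3}$ for one explanatory variable and $T^{-1/m}$ for $m\ge2$ variables (Han et al., 2019; Deng & Zhang, 2020). For comparing functions, the closest work is that of Durot et al. (2013), who construct and calibrate tests of equality of smooth, univariate monotonic functions. Hore et al. (2025) use stochastic monotonicity to obtain valid tests of conditional independence. Minimax testing theory covers smoothness classes (Lepski & Spokoiny, 1999; Ingster & Suslina, 2003) and hypotheses defined by convex cones (Wei et al., 2019). To our knowledge, the minimax rate for comparing two unknown monotonic regression functions in integrated squared distance has not been determined, even for $m=1$.

For Hölder densities, the one-sample and two-sample problems have the same rate (Arias-Castro et al., 2018). They differ for discrete distributions (Chan et al., 2014). Diakonikolas et al. (2015) show that they also differ for a distance between univariate distributions that is defined through an unknown partition into intervals. Their observation that ignorance of the right partition has a price is the nearest precedent for the effect found here. When designs differ between regions, equality of the regression functions resembles conditional independence. We borrow from that literature the use of fourth-order statistics and of priors with three matching moments (Canonne et al., 2018; Neykov et al., 2021).

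We determine the detection boundary in every fixed dimension, without logarithmic gaps, under the conditions on errors, designs and sample sizes in §2·1 and §2·2. The optimal test first uses the pooled data to find where jumps may lie, and then compares the regions on cells finer than the precision of that search. For the lower bound we place the differences along a jump whose position is random. The results and the test are in §2, the least favourable configurations in §3, and the proofs in the Appendix.

## 2. MODELLING AND INFERENCE

### 2·1. *Model and notation*

Let $X=[0,1)^m$, and let $\mathcal M$ be the set of Borel functions $X\to[0,1]$ that are non-decreasing in each coordinate. We write $\|\cdot\|$ for the norm of $L^2(X)$, $|Q|$ for the volume of a set $Q$, and $\mathbf 1=(1,\ldots,1)$.

Region $k$ $(k=1,\ldots,K)$ supplies $T_k$ independent and identically distributed pairs $(x,y)$, independently of the other regions, with

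$$x\sim G_k,\qquad E(y\mid x)=\lambda_k(x),\qquad E\big[e^{u\{y-\lambda_k(x)\}}\mid x\big]\le e^{\sigma^2u^2/2}\quad(u\in\mathbb R).\tag{1}$$

Here $\lambda_k\in\mathcal M$, and $G_k$ has a density between $1/b$ and $b$. The constants $b\ge3$ and $\sigma\ge1/2$ are known. The error distribution is otherwise unknown and may depend on $x$ and $k$, so binary responses are included. In *model C* the designs $G_k$ are unknown but common to all regions. In *model R* they are unknown and may vary by region.

We measure regional variation by

$$D=\frac1K\sum_{k<k'}d_{k,k'}\,\|\lambda_k-\lambda_{k'}\|^2,\tag{2}$$

where the symmetric weights $d_{k,k'}\ge0$ satisfy $1/b\le\sum_{k'\ne k}d_{k,k'}\le b$ for every $k$. Examples are $d_{k,k'}=1/K$ and the adjacency matrix of a map on which each region has between one and $b$ neighbours. With their parameter $p=1$, the dependence model of Rohrbeck et al. (2018) is the Gibbs factor $\exp(-\omega KD)$.

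The null hypothesis is $H_0:\lambda_1=\cdots=\lambda_K$, with the common function unspecified. The minimax error at separation $\delta$ is

$$\mathcal R(\delta)=\inf_\phi\Big\{\sup_{H_0}E(\phi)+\sup_{D\ge\delta}E(1-\phi)\Big\}.$$

The infimum is over all tests. The suprema range over the functions, designs and error distributions in the model, and an empty supremum is zero.

### 2·2. *The detection boundary*

Put $T=\min_kT_k$, $n=\sum_kT_k$ and $\nu=K^{1/2}T$, and define

$$\alpha=\begin{cases}2/3,&m=1,\\1/m,&m\ge2,\end{cases}\qquad\qquad\beta=\begin{cases}3m+2,&\text{model R with }m\ge2,\\m+2,&\text{otherwise.}\end{cases}$$

The boundary $\rho$ is given by

$$s=\min\big\{n,\ \nu^{2/(1+\alpha)}\big\},\qquad\Lambda=\Big(\frac{\nu^2}{s^{1+\alpha}}\Big)^{1/\beta},\qquad\rho=\frac{s^{-\alpha}}{\Lambda}.\tag{3}$$

These quantities satisfy $\nu\le s\le n$ and $\Lambda\ge1$.

**THEOREM 1.** *Fix $m$, $b$, $\sigma$ and $\epsilon\in(0,1)$. There are constants $c,C>0$, depending only on these, such that the following statements hold in each of models C and R, for all $K\ge2$, all weights as in (2), and all sample sizes with $T\ge5$.*

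*(i) We have $\mathcal R(C\rho)\le\epsilon$.*

*(ii) If at least $K/2$ regions have $T_k\le2T$, then $\mathcal R(c\rho)\ge1-\epsilon$. This remains true if the responses are known to be binary and, in model C, the design is known to be uniform.*

The condition in (ii) holds whenever the sample sizes are equal, and for all sample sizes when $K=2$.

There are two regimes. If $n\ge\nu^{2/(1+\alpha)}$, then $\rho=\nu^{-2\alpha/(1+\alpha)}$ in both models. For smaller $n$, the boundary is the pooled estimation error $n^{-\alpha}$ divided by $\Lambda$, and for $m\ge2$ it depends on whether the designs are common. With equal sample sizes, this second regime applies when $K<T^{1/2}$ for $m=1$, and when $K<T^{m-1}$ for $m\ge2$. It is thus the relevant one for a moderate number of regions with long records, as in the insurance study of Rohrbeck et al. (2018).

### 2·3. *Two regions*

For $K=2$ and $T_1=T_2=T$, expression (3) gives $\rho\asymp T^{-\alpha-(1-\alpha)/\beta}$.

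If instead $\lambda_1$ is known, the boundary, in the worst case over $\lambda_1$, is $T^{-2\alpha/(1+\alpha)}$. For the upper bound, simulate a very large sample from $\lambda_1$ and apply Theorem 1(i) in model R. For the lower bound, the construction in §3 keeps $\lambda_1$ fixed when $T_1$ is very large. Table 1 compares the exponents.

Table 1. *Exponents $r$ in the rates $T^{-r}$ for the integrated squared distance*

| $m$ | Estimating one function | Two regions, model R | Two regions, model C | Testing against a known function |
|---|---|---|---|---|
| 1 | 2/3 | 7/9 | 7/9 | 4/5 |
| 2 | 1/2 | 9/16 | 5/8 | 2/3 |
| 3 | 1/3 | 13/33 | 7/15 | 1/2 |
| $m\ge2$ | $\dfrac1m$ | $\dfrac{4m+1}{m(3m+2)}$ | $\dfrac{2m+1}{m(m+2)}$ | $\dfrac2{m+1}$ |

The exponent for model C persists when the error distribution is known to be normal. It also governs estimation of the distance.

**THEOREM 2.** *Let $K=2$, $d_{1,2}=1$ and $T_1=T_2=T\ge5$, and let both designs be known to be uniform. Let $\rho$ be the boundary for model C.*

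*(i) Both conclusions of Theorem 1 hold if the errors are normal with known variance $\sigma^2$.*

*(ii) Under (1), the minimax mean absolute error for estimating $\|\lambda_1-\lambda_2\|^2$ has order $T^{-1/2}+\rho$. In particular, the rate $T^{-1/2}$ is attainable if and only if $m\le2$.*

### 2·4. *A partition adapted to a monotonic function*

Extend each $f\in\mathcal M$ to $\mathbb R^m$ by setting $f=0$ at points with a negative coordinate and $f=1$ at all other points outside $X$. The extension is monotonic, and any two extended functions agree outside $X$.

For a cube $Q$ of side $\ell_Q$, let $rQ$ be the closed concentric cube of side $r\ell_Q$. Let $\mathrm{osc}(f,rQ)$ be the difference between the values of $f$ at its top and bottom corners. For a half-open dyadic cube $Q\subset X$, put

$$\Delta(Q)=|Q|\,\mathrm{osc}(f,7Q)^2,$$

and call $Q$ *heavy* if $s\Delta(Q)>1$. The parent of a heavy cube is heavy. The maximal dyadic cubes that are not heavy form a finite partition $\mathcal P_s(f)$ of $X$. Such stopping rules go back to Birman & Solomjak (1967); see Cohen et al. (1999) for functions of bounded variation in the plane.

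In the next three lemmas, $s\ge1$ is arbitrary and $C$ depends only on $m$.

**LEMMA 1.** *For every $f\in\mathcal M$:*

*(a) there are at most $Cs^{1-\alpha}$ heavy cubes, and at most $Cs^{1-\alpha}$ cubes in $\mathcal P_s(f)$;*

*(b) each point of $\mathbb R^m$ lies in at most $C$ of the cubes $5Q$ with $Q\in\mathcal P_s(f)$;*

*(c) the sum of $(s|Q|)^{-2}$ over $Q\in\mathcal P_s(f)$ is at most $Cs^{1-\alpha}$, and is at most $C$ if $m=1$.*

We divide each $Q\in\mathcal P_s(f)$ into $L^m$ equal cubes, called *cells*. The next lemma shows why an inaccurate estimate $f$ of a function $g$ still gives useful cells: the estimation error is divided by $L$.

**LEMMA 2.** *For $f,g\in\mathcal M$ and any integer $L\ge1$, the cells $q$ constructed from $f$ satisfy*

$$\sum_q|q|\,\mathrm{osc}(g,3q)^2\le\frac CL\big(s^{-\alpha}+\|f-g\|^2\big).$$

We obtain $f$ by least squares over a finite set.

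**LEMMA 3.** *There is a set $\mathcal N_s\subset\mathcal M$ with at most $\exp(Cs^{1-\alpha})$ elements such that $\min_{f\in\mathcal N_s}\|f-g\|^2\le Cs^{-\alpha}$ for every $g\in\mathcal M$.*

For $m\ne2$ this entropy bound is known; see Gao & Wellner (2007). Their bound for $m=2$ has an additional logarithmic factor, so we include a proof, using tree coding as in Cohen et al. (2001).

### 2·5. *An optimal test*

From region $k$ take five disjoint subsamples of size $t_k=\lfloor T_k/5\rfloor$. Put $t=\sum_kt_k$, $\pi_k=t_k/t$ and $w_k=(\pi_k+1/K)/2$. For a cube $F\subset X$, let

$$Z^{(j)}_{k,F}=\frac1{t_k|F|}\sum1_F(x),\qquad Y^{(j)}_{k,F}=\frac1{t_k|F|}\sum y\,1_F(x),$$

where the sums run over subsample $j$ of region $k$. Their pooled versions are $\bar Z^{(j)}_F=\sum_k\pi_kZ^{(j)}_{k,F}$ and $\bar Y^{(j)}_F=\sum_k\pi_kY^{(j)}_{k,F}$. We compare region $k$ with the pooled data through

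$$W_{k,F}=(w_k|F|)^{1/2}\times\begin{cases}Y^{(2)}_{k,F}-\bar Y^{(3)}_F,&\text{model C},\\[2pt]Y^{(2)}_{k,F}\bar Z^{(3)}_F-Z^{(2)}_{k,F}\bar Y^{(3)}_F,&\text{model R}.\end{cases}\tag{4}$$

Define $W'_{k,F}$ in the same way from subsamples 4 and 5. The constants $L_0$ and $C_0$ below depend only on $m$, $b$, $\sigma$ and $\epsilon$.

*Algorithm* 1. Test of regional homogeneity.

1. Let $\hat\lambda$ minimize the residual sum of squares over $\mathcal N_s$, using the first subsamples of all regions.
2. Divide each cube of $\mathcal P_s(\hat\lambda)$ into $L^m$ cells, where $L=\lceil L_0\Lambda\rceil$.
3. For each cell $q$, form $q^\pm=q\pm\ell_q\mathbf 1$. Let $\mathcal F$ list those translates that lie in $X$, keeping repetitions.
4. Compute $U=\sum_k\sum_{F\in\mathcal F}W_{k,F}W'_{k,F}$.
5. Reject $H_0$ if $U>C_0\rho$.

The translates are used because a monotonic function on $q$ lies between its averages over $q^-$ and $q^+$. This lets one partition serve all regions, even when their jumps are in different places.

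## 3. LEAST FAVOURABLE CONFIGURATIONS

### 3·1. *Blocks and hidden layers*

We construct one prior on the null hypothesis and one on the alternative, under the condition of Theorem 1(ii). Responses are binary.

First choose a set $\mathcal S$ of regions, each with $T_k\le2T$, such that

$$\sum_{k\in\mathcal S,\ k'\notin\mathcal S}d_{k,k'}\ge K/(8b).\tag{5}$$

Such a set exists. The pairs containing an eligible region have total weight at least $K/(4b)$, and selecting the eligible regions by fair coin tosses separates each such pair with probability $1/2$.

Let $A\ge1$ be a large constant. Divide $X$ into $B^m$ equal cubes indexed by $i\in\{0,\ldots,B-1\}^m$, and write $|i|$ for the sum of the coordinates of $i$. Some of the cubes are *blocks*, and each block has a level $\mu$.

- If $m=1$, take $B=\lceil As^{1/3}\rceil$ and $a=1/(8B)$. Every interval is a block, with $\mu=1/4+(2i+1)/(4B)$.
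- If $m\ge2$, take $B=\lceil As^{1/m}\rceil$ and $a=1/8$. The blocks are the cubes with $|i|=B-1$, and $\mu=1/2$. All functions equal $1/4$ where $|i|<B-1$ and $3/4$ where $|i|>B-1$.

Any choice of monotonic functions on the blocks, with values in $[\mu-2a,\mu+2a]$, then defines a member of $\mathcal M$. The number $M$ of blocks is $B$ if $m=1$, and lies between $B^{m-1}/(m-1)!$ and $B^{m-1}$ otherwise. With $\eta=a^2B^{-m}$, it follows that

$$s\eta\le1/A,\qquad M\eta^2\le s^{-1-\alpha}/A,\qquad M\eta\ge cA^{-2}s^{-\alpha},\tag{6}$$

where $c>0$ depends only on $m$.

Now set $L=\lceil\Lambda\rceil$ and divide each block into $N=(2L)^m$ equal cells, indexed by $j\in\{0,\ldots,2L-1\}^m$. Independently for each block, draw $J$ uniformly from $\{L,\ldots,2L-1\}$. All functions equal $\mu-2a$ on cells with $|j|<J$ and $\mu+2a$ on cells with $|j|>J$.

The cells with $|j|=J$ are *active*. There are at least $L^{m-1}/(m-1)!$ of them in each block. Points in different active cells of a block are incomparable, so we may assign any constants in $[\mu-2a,\mu+2a]$ to these cells without violating monotonicity.

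### 3·2. *Values on the active cells*

The design density of region $k$ is proportional to a function $g_k$ that equals one outside the active cells. Independently in each active cell, draw a variable $\xi$ and independent fair signs $u_k$ $(k\in\mathcal S)$, and put $u_k=0$ for $k\notin\mathcal S$. The constant values of $g_k$ and $\lambda_k$ on the cell are defined by

$$\big(g_k,\ g_k(\lambda_k-\mu)/a\big)=(1,\xi)+u_k\,v^h(\xi),\tag{7}$$

where $h=0$ for the null prior and $h=1$ for the alternative prior. We use two specifications.

*Construction I* has $\xi=0$, $v^0=(0,0)$ and $v^1=(0,1)$. All designs are then uniform.

*Construction II* has $\xi=-1,0,1$ with probabilities $1/4,1/2,1/4$, and

$$v^0(\xi)=\frac{(1,\xi)}4,\qquad v^1(0)=\frac{(0,1)}{4\sqrt2},\qquad v^1(\pm1)=\frac{(2,\pm1)}{4\sqrt2}.$$

The normalized design densities lie in $[1/3,3]$. Treating the $v^h$ as column vectors, we have

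$$v^1(\xi)v^1(\xi)^{\rm T}-v^0(\xi)v^0(\xi)^{\rm T}=\frac{2\xi^2-1}{32}\begin{pmatrix}2&0\\0&-1\end{pmatrix}.\tag{8}$$

The factor $2\xi^2-1$ is orthogonal to both $1$ and $\xi$. This makes all moments of degree at most three agree under the two priors, however many regions there are.

We use Construction II in model R when $m\ge2$ and $s=n$, and Construction I in all other cases. Under either null prior, $\lambda_k=\mu+a\xi$ on an active cell for every $k$, so $H_0$ holds. Under either alternative prior this remains true for $k\notin\mathcal S$, whereas $|\lambda_k-\mu-a\xi|\in[a/8,a]$ for $k\in\mathcal S$. All functions therefore belong to $\mathcal M$. By (5) and (6), every draw from the alternative prior satisfies

$$D\ge cM\eta/L\ge c'A^{-2}\rho,\tag{9}$$

with $c,c'>0$ depending only on $m$ and $b$.

### 3·3. *The effect of an unknown layer*

Suppose that each active cell contributes $\kappa$ to the chi-squared divergence between the two hypotheses. If $J$ were known, a block would contribute about $N\kappa/L$. The next lemma gains a further factor $1/L$ when the data cannot locate $J$. It allows the null distribution itself to depend on $J$ in every cell.

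For a positive probability density $q$, write $\langle p,p'\rangle_q=\int pp'/q$ and $\chi^2(p,q)=\|p-q\|_q^2$.

**LEMMA 4.** *Let $\mathcal A_1,\ldots,\mathcal A_L$ be disjoint subsets of $\{1,\ldots,N\}$. For $h=0,1$, let*

$$P^h=\frac1L\sum_{J=1}^L\bigotimes_{j=1}^Np^h_{J,j},$$

*where the factors are probability densities and $p^0_{J,j}=p^1_{J,j}$ for $j\notin\mathcal A_J$. Suppose that $P^0$ is a finite mixture of positive product probability densities $q=\bigotimes_jq_j$, each of which satisfies*

$$\|p^h_{J,j}-q_j\|^2_{q_j}\le1/N,\qquad\|p^1_{J,j}-p^0_{J,j}\|^2_{q_j}\le\kappa$$

*for all $h$, $J$ and $j$. Then $\chi^2(P^1,P^0)\le2eN\kappa/L^2$.*

For two equal samples and $m=1$, the least favourable functions are staircases with about $T^{1/3}$ steps. They differ only on intervals of length about $T^{-4/9}$ at the steps, while each step can be located only to within about $T^{-1/3}$.

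## 4. DISCUSSION

Any rule for declaring that the regions differ is a test, whether it uses cross-validation, a Bayes factor or posterior samples. Theorem 1(ii) therefore limits all such rules. Part (i) shows that, when $\Lambda$ is large, one can detect differences much smaller than the worst-case error in estimating even the pooled function.

The functions in §3 take values in $[1/4,3/4]$. On this range, the discrepancy $(\lambda_k^p-\lambda_{k'}^p)(\lambda_k-\lambda_{k'})$ of Rohrbeck et al. (2018) is within constant factors of the squared difference. For functions with this range, Theorem 1 thus holds for each fixed $p>0$. Assuming continuity, without a modulus, would not improve the rates: our priors have finite support, and each step function can be approximated arbitrarily well in $L^2$ by continuous monotonic functions.

Two limitations remain. First, the general lower bound uses binary responses. For normal errors with known variance we have proved it only in the setting of Theorem 2(i), and elsewhere knowledge of the error distribution may help. Secondly, the minimization over $\mathcal N_s$ in Algorithm 1 is not computationally efficient. Any estimator in $\mathcal M$ that is computed from the first subsamples and satisfies (A2) below can replace it.

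## APPENDIX

Constants $c$ and $C$ may change from line to line. They never depend on $K$, the sample sizes, the weights or the unknown distributions.

### *Proof of Lemma 1*

Suppose that a cube $Q$ is divided into $L^m$ equal cubes $q$. These lie on at most $mL^{m-1}$ diagonals parallel to $\mathbf 1$. Telescoping along each diagonal gives, for any integer $r\ge1$,

$$\sum_{q\subset Q}\mathrm{osc}(f,rq)\le rmL^{m-1}\,\mathrm{osc}(f,rQ).\tag{A1}$$

(a) Each member of $\mathcal P_s(f)$ is $X$ or a child of a heavy cube, so it suffices to count heavy cubes. If $m=1$, then (A1) shows that at most $\min\{\ell^{-1},7(s\ell)^{1/2}\}$ intervals of length $\ell$ are heavy. The sum over dyadic $\ell$ is at most $Cs^{1/3}$.

Let $m\ge2$. Write the points of $X$ as $x=(z,0)+u\mathbf 1$, with $z\in(-1,1)^{m-1}$ and $u\in[0,1)$; this change of variables has unit Jacobian. Fix $z$, and let $\zeta$ be the Lebesgue–Stieltjes measure of $u\mapsto f\{(z,0)+u\mathbf 1\}$ on $\mathbb R$. Its mass is at most one. Call a dyadic interval $I$ with $|I|\le1$ *large* if $81s|I|^m\zeta(I)^2>1$.

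If $x$ lies in a heavy cube of side $\ell$, then $\zeta([u-4\ell,u+4\ell])>(s\ell^m)^{-1/2}$. This window meets nine dyadic intervals of length $\ell$, so one of them is large. The values of $u$ whose window meets a given such interval form a set of length $9\ell$. Hence

$$\int\sum_{Q\text{ heavy}}\frac{1_Q\{(z,0)+u\mathbf 1\}}{|Q|}\,\mathrm du\le9\sum_{I\text{ large}}|I|^{1-m}=9\int\sum_{I\text{ large},\,I\ni u}\frac{\zeta(\mathrm du)}{|I|^{m-1}\zeta(I)}.$$

Since $\zeta(I)\le1$ and $m\ge2$, a large interval satisfies

$$|I|^{m-1}\zeta(I)\ge\{|I|^m\zeta(I)^2\}^{1-1/m}>(81s)^{-(1-1/m)}.$$

Moreover, $|I|^{m-1}\zeta(I)$ at least doubles from an interval to its parent. The inner sum is thus dominated by a geometric series and is at most $2(81s)^{1-1/m}$. Integrating over $z$ bounds the number of heavy cubes by $Cs^{1-1/m}$.

(b) Suppose that $Q,R\in\mathcal P_s(f)$, that $5Q$ meets $5R$, and that $\ell_R\le\ell_Q/16$. Let $R'$ be the parent of $R$. The cube $7R'$ meets $5Q$ and has side at most $\ell_Q$, so it lies in $7Q$. Then $\Delta(R')\le\Delta(Q)\le1/s$, which is impossible because $R'$ is heavy. The cubes $5Q$ containing a given point therefore have at most four different sizes, and there are at most $6^m$ of each size.

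(c) A member of $\mathcal P_s(f)$ is $X$ or has a heavy parent, so $s|Q|\ge2^{-m}$. The first claim now follows from (a). If $m=1$, the count in (a) shows that at most $C(s\ell)^{1/2}$ members have length $\ell$. Summing $(s\ell)^{-3/2}$ over dyadic $\ell\ge1/(2s)$ gives the second claim. □

### *Proof of Lemma 2*

For $Q\in\mathcal P_s(f)$, inequality (A1) and the bound $\mathrm{osc}(g,3q)\le\mathrm{osc}(g,3Q)$ give

$$\sum_{q\subset Q}|q|\,\mathrm{osc}(g,3q)^2\le\frac{3m}L\,|Q|\,\mathrm{osc}(g,3Q)^2.$$

For $x\in Q$, the points $x^\pm=x\pm2\ell_Q\mathbf 1$ belong to $5Q$, and lie above and below all of $3Q$, respectively. Thus

$$\mathrm{osc}(g,3Q)\le\mathrm{osc}(f,7Q)+|f-g|(x^+)+|f-g|(x^-).$$

Squaring and integrating over $x\in Q$ yields

$$|Q|\,\mathrm{osc}(g,3Q)^2\le\frac3s+3\int_{5Q}(f-g)^2.$$

Sum over $Q$, using Lemma 1(a) and (b) and the fact that $f=g$ outside $X$. □

### *Proof of Lemma 3*

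For $f\in\mathcal M$, consider the tree formed by the heavy cubes and the members of $\mathcal P_s(f)$. It has at most $V=\lceil Cs^{1-\alpha}\rceil$ nodes. It is determined by listing, in breadth-first order, which nodes are heavy, so there are at most $2^{V+1}$ such trees.

Label a node $Q$ with centre $c_Q$ by $v_Q=\lfloor(s|Q|)^{1/2}f(c_Q)\rfloor$. Put $z_X=v_X$, and put $z_Q=v_Q-\lfloor2^{-m/2}v_R\rfloor$ if $Q$ has parent $R$. These integers determine the labels, and

$$|z_X|\le s^{1/2},\qquad|z_Q|\le2+\{s\Delta(R)\}^{1/2}.$$

Apply Lemma 1(a) with $se^{-u}$ in place of $s$, noting that no cube is heavy when this number is below one. We obtain

$$\sum_{R\text{ heavy}}\log\{s\Delta(R)\}=\int_0^\infty\#\{R:se^{-u}\Delta(R)>1\}\,\mathrm du\le CV.$$

Consequently $\sum_Q\log(1+|z_Q|)\le CV$. On a given tree, the number of integer arrays with this property is at most

$$e^{2CV}\Big\{\sum_{z\in\mathbb Z}(1+|z|)^{-2}\Big\}^V\le e^{C'V}.$$

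Let $\mathcal N_s$ contain one function for each labelled tree that occurs. Two functions with the same labelled tree differ by at most $3(s|Q|)^{-1/2}$ on each cube $Q$ of their common partition. Their squared distance is therefore at most $9V/s$. □

### *Proof of Theorem 1(i)*

Put

$$\lambda_\pi=\sum_k\pi_k\lambda_k\in\mathcal M,\qquad H=\sum_kw_k\|\lambda_k-\lambda_\pi\|^2.$$

Then $H=0$ under $H_0$, and $D\le4bH$ in general. We also have $t_k\ge T_k/9$, $\pi_k\le2w_k$, $\sum_kw_k=1$ and $w_k/t_k\le9/(KT)$.

*Step 1: the preliminary estimator.* We show that

$$E\|\hat\lambda-\lambda_\pi\|^2\le C(s^{-\alpha}+H),\tag{A2}$$

and that $H$ can be omitted in model C.

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If independent variables $V_i$ satisfy $\sum_iE|V_i|^j\le j!\,vc^{j-2}/2$ for all integers $j\ge2$, then $|\sum_i(V_i-EV_i)|\le(2vu)^{1/2}+cu$ with probability at least $1-2e^{-u}$.

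For $f\in\mathcal N_s$, let $\hat R(f)$ be the sum of $\{y-f(x)\}^2-\{y-\lambda_k(x)\}^2$ over all first subsamples, where $k$ is the region of the observation. Then $\hat\lambda$ minimizes $\hat R$, and

$$R(f)=E\hat R(f)=\sum_kt_k\int(f-\lambda_k)^2\,\mathrm dG_k.$$

Each summand is bounded in absolute value by $2|f-\lambda_k|(x)\{1+|y-\lambda_k(x)|\}$. By (1), its $j$th absolute moment is at most $j!\,C^j\int(f-\lambda_k)^2\,\mathrm dG_k$ for $j\ge2$. Hence $|\hat R(f)-R(f)|\le R(f)/2+Cu$ with probability at least $1-2e^{-u}$. A union bound over $\mathcal N_s$ and integration over $u$ give

$$ER(\hat\lambda)\le3\min_{f\in\mathcal N_s}R(f)+Cs^{1-\alpha}\le Ct(s^{-\alpha}+H).$$

The last step applies Lemma 3 to $\lambda_\pi$ and uses $t\ge s/9$. By convexity, $t\|\hat\lambda-\lambda_\pi\|^2\le bR(\hat\lambda)$, which proves (A2).

In model C, replace $\lambda_k$ by $\lambda_\pi$ in the definition of $\hat R$. Since $\sum_kt_k(\lambda_k-\lambda_\pi)=0$, its expectation becomes $t\int(f-\lambda_\pi)^2\,\mathrm dG_1$. The same argument then gives (A2) without $H$.

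Let $\Omega=\sum_q|q|\,\mathrm{osc}(\lambda_\pi,3q)^2$. Lemma 2 and (A2) give $E\Omega\le C_1(s^{-\alpha}+H)/L$, where $C_1\ge1$ does not depend on $L_0$. Set $L_0=16C_1/\epsilon$. By Markov's inequality, with probability at least $1-\epsilon/4$,

$$\Omega\le(\rho+H)/4.\tag{A3}$$

In Steps 2 and 3 we condition on the first subsamples, and constants may depend on $L_0$.

*Step 2: the mean.* Let $\lambda_{k,F}$ be the $G_k$-average of $\lambda_k$ over $F$, and put

$$\lambda_{*,F}=\frac{\sum_k\pi_kG_k(F)\lambda_{k,F}}{\sum_k\pi_kG_k(F)},\qquad H_{\mathcal F}=\sum_k\sum_{F\in\mathcal F}w_k|F|(\lambda_{k,F}-\lambda_{*,F})^2.$$

In either model, $EW_{k,F}$ equals $(w_k|F|)^{1/2}(\lambda_{k,F}-\lambda_{*,F})$ times a factor in $[b^{-2},b^2]$. The vectors $W$ and $W'$ are independent copies, so

$$b^{-4}H_{\mathcal F}\le EU\le b^4H_{\mathcal F}.\tag{A4}$$

Under $H_0$, both $\lambda_{k,F}$ and $\lambda_{*,F}$ are averages of $\lambda_\pi$ over $F$. Since $q^\pm\subset3q$,

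$$H_{\mathcal F}\le2\Omega\quad\text{under }H_0.\tag{A5}$$

For general functions, put $e_{k,F}=\lambda_{k,F}-\sum_l\pi_l\lambda_{l,F}$. A translate $q^\pm$ either lies in $X$ or is disjoint from it; in the latter case put $e_{k,q^\pm}=0$. For $x\in q$,

$$e_{k,q^-}-\mathrm{osc}(\lambda_\pi,3q)\le\lambda_k(x)-\lambda_\pi(x)\le e_{k,q^+}+\mathrm{osc}(\lambda_\pi,3q).$$

To see the upper bound when $q^+\subset X$, note that $\lambda_k(x)\le\lambda_{k,q^+}$, and that $\sum_l\pi_l\lambda_{l,q^+}$ is at most the value of $\lambda_\pi$ at the top corner of $3q$. When $q^+$ is outside $X$, use instead that $\lambda_k=\lambda_\pi$ on $q^+$. The lower bound is symmetric.

Jensen's inequality and $\pi_l\le2w_l$ give $\sum_kw_ke_{k,F}^2\le6\sum_kw_k(\lambda_{k,F}-\lambda_{*,F})^2$. Squaring the bound on $|\lambda_k-\lambda_\pi|$, integrating and summing therefore yields

$$H\le12H_{\mathcal F}+2\Omega.\tag{A6}$$

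*Step 3: the variance.* For a fixed $Q\in\mathcal P_s(\hat\lambda)$, the cubes $q^+$ with $q\subset Q$ are disjoint subsets of $3Q$, and so are the cubes $q^-$. By Lemma 1(b), every point lies in at most $C$ members of $\mathcal F$. Hence, for any numbers $c_F$ and any of subsamples 2 to 5,

$$\mathrm{var}\Big(\sum_Fc_F|F|^{1/2}Y_{k,F}\Big)\le\frac1{t_k}E\Big[y^2\Big\{\sum_Fc_F|F|^{-1/2}1_F(x)\Big\}^2\Big]\le\frac C{t_k}\sum_Fc_F^2.\tag{A7}$$

The same bound holds for $Z_{k,F}$, and for the pooled quantities with $t$ in place of $t_k$. In particular, $E(\bar Y_F^2+\bar Z_F^2)\le C\{1+(n|F|)^{-1}\}$.

Put $\psi_F=1$ in model C and $\psi_F=1+(n|F|)^{-1}$ in model R. Apply the law of total variance, conditioning on the third subsamples, and use (A7) for both terms. This gives

$$\mathrm{var}\Big(\sum_{k,F}c_{k,F}W_{k,F}\Big)\le C\sum_{k,F}\frac{w_k}{t_k}\psi_Fc_{k,F}^2+\frac Ct\sum_F\Big(\sum_kw_k^{1/2}|c_{k,F}|\Big)^2\le\frac C{KT}\sum_{k,F}\psi_Fc_{k,F}^2.$$

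Thus the covariance matrix $\Gamma$ of $W$ is dominated, in the positive semidefinite order, by a diagonal matrix with entries $C\psi_F/(KT)$. It follows that

$$\mathrm{tr}(\Gamma^2)\le C\nu^{-2}\sum_F\psi_F^2.$$

We claim that $\sum_F\psi_F^2\le Cs^{1-\alpha}\Lambda^{\beta-2}$. In model C this holds because $\mathcal F$ has at most $Cs^{1-\alpha}L^m$ members. In model R there is the additional term

$$\sum_F(n|F|)^{-2}\le2L^{3m}\sum_{Q\in\mathcal P_s(\hat\lambda)}(s|Q|)^{-2}.$$

By Lemma 1(c), this is at most $Cs^{1-\alpha}\Lambda^{3m}$ if $m\ge2$. If $m=1$, it is at most $C\Lambda^3=C\nu^2s^{-5/3}\le Cs^{1/3}$. The claim follows.

Since $\nu^2=s^{1+\alpha}\Lambda^\beta$, we conclude that $\mathrm{tr}(\Gamma^2)\le C\rho^2$. The largest eigenvalue of $\Gamma$ is then at most $C\rho$, and

$$\mathrm{var}(U)=\mathrm{tr}(\Gamma^2)+2(EW)^{\rm T}\Gamma(EW)\le C(\rho^2+\rho\,EU).$$

By Chebyshev's inequality, with conditional probability at least $1-\epsilon/4$,

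$$|U-EU|\le EU/2+C\rho.\tag{A8}$$

*Step 4: the error probabilities.* With probability at least $1-\epsilon/2$, both (A3) and (A8) hold. Under $H_0$, inequalities (A4) and (A5) then give $U\le C_0\rho$ for a suitable $C_0$.

In general, (A3) and (A6) give $H_{\mathcal F}\ge(H-\rho)/24$. Together with (A4), (A8) and $D\le4bH$, this yields $U\ge cD-C\rho$. The test therefore rejects whenever $D$ exceeds a sufficiently large multiple of $\rho$. □

### *Proof of Lemma 4*

By convexity of $x\mapsto1/x$, the divergence $\chi^2(P^1,P^0)$ is at most the maximum of $\|P^1-P^0\|_q^2$ over the components $q$ of $P^0$. Fix such a component.

For each $J$, replace the factors $p^0_{J,j}$ by $p^1_{J,j}$ one at a time. Since the sets $\mathcal A_J$ are disjoint, this gives

$$P^1-P^0=\frac1L\sum_{j\in\mathcal A_1\cup\cdots\cup\mathcal A_L}\Phi_j.$$

For $j\in\mathcal A_J$, the product $\Phi_j$ has $j$th factor $\delta_j=p^1_{J,j}-p^0_{J,j}$, and its other factors are among the given probability densities.

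If $p$ and $p'$ are two of the given densities in coordinate $j$, then

$$0\le\langle p,p'\rangle_{q_j}=1+\langle p-q_j,p'-q_j\rangle_{q_j}\le1+1/N.$$

Since $\delta_j$ integrates to zero,

$$|\langle\delta_j,p\rangle_{q_j}|=|\langle\delta_j,p-q_j\rangle_{q_j}|\le(\kappa/N)^{1/2}.$$

Inner products factorize over the coordinates. Hence $\|\Phi_j\|_q^2\le e\kappa$, and $|\langle\Phi_j,\Phi_{j'}\rangle_q|\le e\kappa/N$ for $j\ne j'$. Summing over at most $N$ diagonal terms and $N^2$ other terms proves the lemma. □

### *Proof of Theorem 1(ii)*

For any test, the sum of its two error probabilities, averaged over the priors, is at least $1-(\chi^2)^{1/2}$, where $\chi^2$ is the divergence between the two marginal distributions of the data. In view of (9), we need to make this divergence small by choosing $A$. The constants $C$ below do not depend on $A$. We repeatedly use $\sum_{k\in\mathcal S}T_k^2\le4\nu^2$.

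*Case $s<n$.* Here $L=1$ and $s^{1+\alpha}=\nu^2$, and the null prior is a point mass. There are $mM$ active cells. For such a cell $j$, put $\zeta_j=a^2(2B)^{-m}/\{\mu(1-\mu)\}\le6\eta$. With independent fair signs $u_j$ and $u_j'$, the usual second-moment calculation (Ingster & Suslina, 2003) gives

$$1+\chi^2=\prod_{k\in\mathcal S}E\Big\{\Big(1+\sum_j\zeta_ju_ju_j'\Big)^{T_k}\Big\}\le\exp\Big(\frac12\sum_{k\in\mathcal S}T_k^2\sum_j\zeta_j^2\Big)\le\exp(C\nu^2M\eta^2).$$

By (6) this is at most $e^{C/A}$, which suffices.

*Case $s=n$: reduction to Poisson sampling.* Now $(KT)^{1+\alpha}\le n^{1+\alpha}\le KT^2$, so $K\le T^m$. Suppose that region $k$ instead observes a Poisson process of design points with intensity $A_0T_kg_k(x)$, each point carrying a binary response. Since $g_k\ge1/2$, the probability that some region receives fewer than $T_k$ points is at most $T^m\exp(-A_0T/16)$ for $A_0\ge4$. Fix $A_0$, depending only on $m$ and $\epsilon$, so that this is at most $\epsilon/4$ for all $T$.

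Given their number, the points of a region are independent with density proportional to $g_k$. We can therefore apply any test for the original experiment to $T_k$ randomly chosen points from each region, increasing the sum of its errors by at most $\epsilon/2$. It suffices to make $\chi^2$ small in the Poisson experiment.

In that experiment the blocks are independent under both priors, and the data outside them have a fixed distribution. Within a cell, the numbers of points from region $k$ with response $y\in\{0,1\}$ are sufficient. Given the parameters, they are independent Poisson variables with means

$$\theta_{k,1}=A_0T_kB^{-m}N^{-1}g_k\lambda_k,\qquad\theta_{k,0}=A_0T_kB^{-m}N^{-1}g_k(1-\lambda_k).$$

These means are linear in the vector (7).

*The first condition of Lemma 4.* We apply the lemma to one block, taking the sets $\mathcal A_J$ to be its $L$ possible active layers. The components $q$ are obtained by fixing all the random variables in the null prior.

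Fix a component and a cell. Let $\theta^*$ be the corresponding vector of means, and $q_j=p_{\theta^*}$ the distribution of the counts. For any other vector $\theta$ that can occur in this cell, put

$$z_{k,y}=(\theta_{k,y}-\theta^*_{k,y})/(\theta^*_{k,y})^{1/2}.$$

Then

$$z_{k,y}^2\le\tau_k=CT_k\eta/N.$$

In Construction I this holds because $g_k=1$ and the possible values of $\lambda_k$ differ by at most $4a$. In Construction II it holds because $a=1/8$ and $g_k$ is bounded above and below.

By (6) and $s=n$, we may take $A$ so large that $\tau=2\sum_k\tau_k\le1/(2N)$. For Poisson distributions,

$$\langle p_\theta,p_{\theta'}\rangle_{q_j}=\exp\Big(\sum_{k,y}z_{k,y}z'_{k,y}\Big).\tag{A9}$$

Thus $\|p_\theta-q_j\|^2_{q_j}\le e^\tau-1\le1/N$. By convexity, the same bound holds for mixtures over $\theta$.

*The second condition of Lemma 4.* Let $p^0$ and $p^1$ be the two mixtures for an active cell, and let $E^0$ and $E^1$ denote the corresponding prior expectations. Expanding the exponential in (A9), as is standard in moment matching (Wu & Yang, 2020), gives

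$$\|p^1-p^0\|^2_{q_j}=\sum_{r}\frac{(E^1z^{r}-E^0z^{r})^2}{r!},\tag{A10}$$

where $r=(r_{k,y})$ ranges over multi-indices. Put $r_k=r_{k,0}+r_{k,1}$.

Given $\xi$, the regions are independent, and their vectors (7) have the same means under both priors. For $k\notin\mathcal S$ the vectors themselves agree. A term of (A10) therefore vanishes unless $r_k\ge2$ for some $k\in\mathcal S$.

In Construction II, a term also vanishes if $\sum_kr_k\le3$. To see this, expand $z^r$ using (7) and average over the signs. The terms that do not involve $v^h$ agree under the two priors. Each remaining term is a fixed quadratic form in $v^h(\xi)$ multiplied by an affine function of $\xi$. By (8), the difference between its two versions is $2\xi^2-1$ times an affine function of $\xi$, and this has mean zero.

Let $r_*=0$ for Construction I and $r_*=2$ for Construction II. Bound each remaining numerator in (A10) by $4\prod_k\tau_k^{r_k}$, and sum over the ways of splitting each $r_k$ between the two responses. The resulting terms are $4\prod_k(2\tau_k)^{r_k}/r_k!$. Reducing by two an index $r_k\ge2$ with $k\in\mathcal S$ and applying the multinomial theorem, we obtain

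$$\|p^1-p^0\|^2_{q_j}\le4\sum_{k\in\mathcal S}(2\tau_k)^2\sum_{l\ge r_*}\frac{\tau^l}{l!}\le C\nu^2\eta^2N^{-2-r_*}.$$

*Combining the blocks.* In the present case $\beta=m(1+r_*)+2$. By Lemma 4, the divergence for one block is at most

$$C\nu^2\eta^2N^{-1-r_*}L^{-2}\le C\nu^2\eta^2\Lambda^{-\beta}=C\eta^2s^{1+\alpha}.$$

Independence of the blocks and (6) now give $1+\chi^2\le\exp(CM\eta^2s^{1+\alpha})\le e^{C/A}$. Choosing $A$ large completes the proof. □

### *Proof of Theorem 2*

Here $s=n=2T$, because $T\ge5$.

(i) The upper bound is contained in Theorem 1. For the lower bound, keep the blocks and layers of §3·1, the uniform designs and the Poisson reduction. On each active cell draw one fair sign $u$, and set

$$(\lambda_1,\lambda_2)=\begin{cases}(\mu+2au,\ \mu+2au)&\text{under the null prior},\\(\mu+2au,\ \mu-2au)&\text{under the alternative prior}.\end{cases}$$

The separation (9) still holds.

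Let $p_\pm$ be the distribution of one region's data in a cell on which its function equals $\mu\pm2a$. For normal errors,

$$\chi^2(p_+,p_-)=\chi^2(p_-,p_+)=e^\tau-1,\qquad\tau=A_0TB^{-m}N^{-1}\big(e^{16a^2/\sigma^2}-1\big)\le CT\eta/N.$$

Each factor $q_j$ of a null component is $p_+\otimes p_+$ or $p_-\otimes p_-$. The first condition of Lemma 4 holds for large $A$, since then $e^{2\tau}-1\le1/N$. On an active cell,

$$p^0-p^1=\tfrac12(p_+-p_-)\otimes(p_+-p_-),$$

so the second condition holds with $\kappa=(e^\tau-1)^2/4\le C\nu^2\eta^2N^{-2}$. This is the bound obtained for Construction I, and the proof concludes in the same way.

(ii) Use the cells of Algorithm 1 for model C, now with $L_0=1$, and put

$$\hat D=\sum_q|q|\big(Y^{(2)}_{1,q}-Y^{(2)}_{2,q}\big)\big(Y^{(3)}_{1,q}-Y^{(3)}_{2,q}\big).$$

Given the first subsamples, its mean is the squared norm of the projection of $\lambda_1-\lambda_2$ onto functions that are constant on cells. On a cell $q$, the function $\lambda_1-\lambda_2$ varies by at most

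$$\mathrm{osc}(\lambda_1,3q)+\mathrm{osc}(\lambda_2,3q)=2\,\mathrm{osc}(\lambda_\pi,3q).$$

The conditional bias is therefore at most $4\Omega$ in absolute value. Lemma 2 and the version of (A2) without $H$ give $E\Omega\le C\rho$. The calculation in Step 3 bounds the conditional variance by

$$C\big(s^{1-\alpha}L^mT^{-2}+T^{-1}\big)\le C(\rho^2+T^{-1}).$$

This proves the upper bound.

Conversely, an estimator whose mean absolute error was uniformly below a sufficiently small multiple of $\rho$ could be thresholded to give a test contradicting Theorem 1(ii). For the term $T^{-1/2}$, take binary responses with $\lambda_1=1/4$, and compare $\lambda_2=1/2$ with $\lambda_2=1/2+cT^{-1/2}$. The divergence is at most $e^{4c^2}-1$, while the squared distances differ by at least $cT^{-1/2}/2$. Taking $c$ small completes the proof. □
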